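\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pos}{\mathrm{PosSLP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}

\title{The Limits of Safe Screening for Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe screening rule removes features that are guaranteed to have zero coefficients in an $\ell_1$ regularized model. For LASSO, all such features can be found by a finite formula, and also in polynomial time. We show that for logistic regression one cannot guarantee to find even one. First, every safe rule composed of finitely many semialgebraic operations, exponentials and logarithms discards nothing on some data set with ten samples, one active feature and any prescribed number of inactive features. This result is unconditional. Second, we prove a zero-one law for rules of polynomial size on data with small integer entries and $m\le p^{\delta}$ samples for $p$ features. Either some rule always finds all inactive features, or no rule, safe or not, can guarantee a noticeable advantage over a coin toss. The first alternative holds if and only if $\Pos$, the sign problem for arithmetic circuits, has polynomial-size Boolean circuits. The hardness extends to every analytic convex classification loss other than least squares.
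\end{abstract}

\section{Introduction}

Logistic regression (LR) with an $\ell_1$ penalty is a standard way to select features for a classifier. When the number $p$ of features far exceeds the number $m$ of samples, nearly all features are ``{\it inactive}'': their optimal coefficients are $0$. Screening rules try to remove these features before the solver has to deal with them. A rule is ``{\it safe}'' if it never removes an active feature, and its rejection ratio is the fraction of the inactive features that it removes.

El Ghaoui {\it et al.} \cite{SAFE} introduced safe rules, and Tibshirani {\it et al.} \cite{Strong} proposed the more aggressive but unsafe ``strong rules''. Wang {\it et al.} \cite{Slores} derived a closed form safe rule for LR, called ``Slores'', and observed high rejection ratios on real data. They also pointed out that the ideas behind the LASSO rules depend on the least squares loss. The ``Gap Safe'' rules \cite{GapSafe} shrink the safe region as a solver runs. They eventually remove every feature whose dual constraint is slack, but the known iteration bounds depend on the unknown slack \cite{NFS}. None of these works says what rejection ratio can be {\it guaranteed} for LR by a formula, or within polynomial time. For LASSO the answer to both questions is $1$, since it is a convex quadratic program \cite{LARS,KTK}.

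In this paper, we show that the answer for LR is $0$: unconditionally for formulas, and under a necessary complexity hypothesis for efficient algorithms. Theorem \ref{thm:closed} covers every safe rule built from a finite number of arithmetic operations, comparisons, roots, exponentials, logarithms and exact solutions of quadratic or semidefinite programs. The number of steps may depend on $m$ and $p$ in any way. Theorem \ref{thm:hard} covers every polynomial-time rule, including randomized and unsafe ones. Unless $\Pos\in\Ppoly$, no such rule can guarantee a rejection ratio noticeably larger than its probability of discarding an active feature. This holds at each fixed value of $\lambda/\lambda_{max}$, even when $p$ is an arbitrarily large power of $m$. Theorem \ref{thm:law} shows that the hypothesis is exactly the right one, and Corollary \ref{cor:loss} shows that least squares is the only analytic loss that escapes. These are worst-case results about the exact support. They do not conflict with good performance on typical data or with fast approximate solvers.

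The problem $\Pos$ asks whether an integer given by an arithmetic circuit is positive. It captures polynomial-time computation with exact real arithmetic, and it is at least as hard as comparing sums of square roots \cite{ABKM}. No polynomial-size circuits are known for it, and it is NP-hard under randomized reductions if a conjecture on radicals of polynomials holds \cite{BJ}. It is known to reduce to exact semidefinite feasibility \cite{TV} and to equilibrium problems \cite{EY}. The use of curvature to multiply extremely small numbers appears in \cite{MS}. In our setting there are no constraints with which to enforce a gate: the computation has to take place at the minimizer of one convex objective, where each gate also acts back on its inputs. The other new step is a family of $2^q$ features, sharing few samples, of which only the one naming the answers to $q$ sign problems is active. Earlier lower bounds for LASSO paths and their tuning \cite{MY,Sharma} concern a continuum of parameters, whereas ours hold at a single parameter.

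\section{Basics and Motivations}

In this section, we fix the problem and the two classes of rules. Given samples ${\bf x}_i\in\R^p$ with labels $b_i\in\{1,-1\}$, put $\bar{\bf x}_i=b_i{\bf x}_i$ and consider
\begin{equation}\tag{P$_\lambda$}\label{prob}
\min_{\beta,c}\ \frac1m\sum_{i=1}^m\ell(\langle\beta,\bar{\bf x}_i\rangle+b_ic)+\lambda\|\beta\|_1 .
\end{equation}
Throughout, the loss $\ell$ is strictly convex, four times continuously differentiable and bounded below, with $\ell'(0)<0$. LR is the case $\ell(t)=\log(1+e^{-t})$. Let $\lambda_{max}$ be the smallest parameter at which $\beta=0$ is optimal.

An {\it instance} is a data set containing both labels, together with a parameter $\lambda\in(0,\lambda_{max})$ at which (\ref{prob}) has a unique solution. The active columns are then linearly independent, so at most $m$ features are active. We ask rules to be correct only on instances, which makes the negative results stronger.

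A {\it rule} outputs a set $\mathcal D$ of features to discard, possibly at random. If $\mathcal Z$ is the set of inactive features, the rule is safe when $\mathcal D\subseteq\mathcal Z$ always holds. We define its {\it advantage} on an instance as
\begin{equation}\label{eq:adv}
\mathbb E\,\frac{|\mathcal D\cap\mathcal Z|}{|\mathcal Z|}-\Pr[\mathcal D\not\subseteq\mathcal Z].
\end{equation}
For a safe rule this is the expected rejection ratio. A rule that ignores the data and tosses a coin to discard everything or nothing has advantage $0$.

A function has {\it closed form} if it is computed from its real arguments by a fixed finite sequence of steps. Each step applies a semialgebraic function to earlier values, or $\exp$ to an earlier value, or $\log$ to an earlier value that is always positive. A rule has closed form if, for each $(m,p)$, a numerical code for $\mathcal D$ is such a function of the data and $\lambda$. Comparisons and case distinctions are semialgebraic. So this class contains Slores, and also Gap Safe rules after any prescribed number of proximal gradient or proximal Newton steps.

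A rule has {\it polynomial size} if, on integer data, it is computed by randomized Boolean circuits of polynomial size. Every polynomial-time algorithm qualifies. $\Ppoly$ is the class of decision problems with polynomial-size circuits. A {\it program} starts from the constant $1$, and each instruction adds, subtracts or multiplies two earlier values. $\Pos$ asks whether the last value is positive.

All our data sets have the following shape. A matrix $A\in\R^{m'\times p}$ with rows ${\bf a}_r$ defines the {\it mirrored data set} with the $m=2m'$ labeled samples $({\bf a}_r,1)$ and $(-{\bf a}_r,-1)$. We write
\[
f(\beta)=\sum_{r=1}^{m'}\ell(\langle{\bf a}_r,\beta\rangle),\qquad \Lambda=m'\lambda .
\]

\begin{lemma}\label{lem:mirror}
For a mirrored data set, the following hold.

a). $m'\lambda_{max}=|\ell'(0)|\,\|A^T{\bf 1}\|_\infty$.

b). Let $\beta\ge0$ have support $S$, and let the columns of $A$ in $S$ be linearly independent. If $\partial_jf(\beta)=-\Lambda$ for $j\in S$ and $|\partial_jf(\beta)|<\Lambda$ for $j\notin S$, then $(\beta,0)$ is the unique solution of (\ref{prob}).
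\end{lemma}
\begin{proof}
Row $r$ contributes $\ell(\langle{\bf a}_r,\beta\rangle+c)+\ell(\langle{\bf a}_r,\beta\rangle-c)$, which is uniquely minimized at $c=0$. It remains to minimize $F=f+\Lambda\|\cdot\|_1$, and a) is the optimality condition at $0$. In b), every $\beta'$ satisfies
\[
F(\beta')-F(\beta)\ge\sum_j\big(\Lambda|\beta_j'|+\beta_j'\,\partial_jf(\beta)\big)\ge0 .
\]
Equality in the first step forces $A\beta'=A\beta$, and equality in the second forces $\beta'$ to vanish outside $S$. Hence $\beta'=\beta$.
\end{proof}

\section{Ruling Out Closed Form Rules via a Transcendental Curve}\label{sec:closed}

In this section, $\ell$ is the logistic loss. We construct a four-parameter family of data sets in which all features are tied along a curve, and we show that no formula can detect this curve.

Let ${\bf a}=(1,\sqrt2,\sqrt3,\sqrt5,\sqrt7)$, whose entries are linearly independent over $\mathbb Q$. Choose ${\bf d}\perp{\bf a}$ with no zero entry, and a basis ${\bf g}_0={\bf a},{\bf g}_1,{\bf g}_2,{\bf g}_3$ of ${\bf d}^\perp$. For ${\bf w}\in\R^5$, let $\theta({\bf w})$ have entries $1/(1+e^{w_r})$. Define the curve
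\[
\gamma(t)=\big(\langle{\bf g}_i,\theta(t{\bf a})\rangle\big)_{i=0}^3\in\R^4,\qquad t>0 .
\]

\begin{lemma}\label{lem:curve}
Let $h$ be a closed form function on an open subset of $\R^4$ that meets $\gamma$. If $h$ takes finitely many values, then it is constant on a neighborhood in $\R^4$ of some point of $\gamma$.
\end{lemma}

The proof, given in the appendix, rests on Ax's theorem \cite{Ax} and follows the pattern of Risch's structure theorem for elementary functions \cite{Risch}.

\begin{theorem}\label{thm:closed}
Let $p\ge2$, and let $I\subseteq(0,1)$ be a nonempty open interval. For every safe closed form rule for LR, there is an instance with $10$ samples, $p$ features and $\lambda/\lambda_{max}\in I$ on which exactly one feature is active and the rule discards nothing.
\end{theorem}
\begin{proof}
Fix distinct angles $\phi_1,\dots,\phi_{p-1}\in[0,2\pi)$ and a small $\eta>0$. For $\xi=(\xi_0,\dots,\xi_3)$ with $\xi_0>0$, put ${\bf v}_i={\bf g}_i-(\xi_i/\xi_0){\bf a}$. Take $\Lambda=\xi_0$, and let $A$ have the columns ${\bf a}$ and
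\[
{\bf a}^j(\xi)={\bf a}+\eta({\bf v}_1+\cos\phi_j\,{\bf v}_2+\sin\phi_j\,{\bf v}_3),\qquad j=1,\dots,p-1 .
\]
The derivative of $f$ in the coefficient of a column is minus the inner product of that column with $\theta=\theta(A\beta)$. Whenever $\langle{\bf a},\theta\rangle=\xi_0$, we have
\begin{equation}\label{eq:v}
\langle{\bf v}_i,\theta\rangle=\langle{\bf g}_i,\theta\rangle-\xi_i .
\end{equation}

As $\eta\to0$, the value of $\lambda/\lambda_{max}$ at $\xi=\gamma(t)$ tends to $2\langle{\bf a},\theta(t{\bf a})\rangle/\langle{\bf a},{\bf 1}\rangle$, which ranges over $(0,1)$. We can therefore fix $\eta$ and an open set of parameters $\xi$, meeting $\gamma$, on which $\lambda/\lambda_{max}\in I$. By Lemma \ref{lem:curve}, the rule has a constant output $\mathcal D$ on an open neighborhood $U$ of some point $\gamma(t)$ of this set.

Fix $j$. For small $y,\delta\ge0$, consider the equation
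\[
\xi=\big(\langle{\bf g}_i,\theta\rangle\big)_{i=0}^3+\delta\,(0,1,-\cos\phi_j,-\sin\phi_j),\qquad\text{where }\theta=\theta\big(t{\bf a}+y\,{\bf a}^j(\xi)\big).
\]
At $y=\delta=0$ the right side is the constant $\gamma(t)$. So the implicit function theorem gives a solution $\xi\in U$ for small $y,\delta>0$. There $\langle{\bf a},\theta\rangle=\Lambda$, and (\ref{eq:v}) gives
\[
\langle{\bf a}^k,\theta\rangle=\Lambda-\eta\delta\big(1-\cos(\phi_k-\phi_j)\big)\qquad\text{for all }k .
\]
The columns ${\bf a}$ and ${\bf a}^j$ are independent. By Lemma \ref{lem:mirror}, the solution is unique and both are active, with coefficients $t$ and $y$. Since the rule is safe and $j$ was arbitrary, $\mathcal D=\emptyset$.

Finally, take $\xi=\gamma(t)+\delta(0,1,0,0)\in U$ with small $\delta>0$, and $\theta=\theta(t{\bf a})$. Now $\langle{\bf a},\theta\rangle=\Lambda$ and $\langle{\bf a}^k,\theta\rangle=\Lambda-\eta\delta$ for all $k$. The solution is unique and only ${\bf a}$ is active, but the output is still $\mathcal D=\emptyset$.
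\end{proof}

An algorithm whose number of steps grows with the bit length of the data is not covered by Theorem \ref{thm:closed}. The next two sections treat such algorithms.

\section{Simulating Arithmetic via an $\ell_1$ Regularized Problem}\label{sec:sim}

In this section, we encode the signs of $q$ programs in the support of a single solution. We first normalize the programs in Lemma \ref{lem:norm} and define the data. We then analyze a smooth auxiliary problem in Lemmas \ref{lem:block} and \ref{lem:crit}, and verify the optimality conditions in Theorem \ref{thm:encode}.

For $\rho\in(0,1)$, let $t_\rho>0$ solve $\ell'(t_\rho)=\rho\,\ell'(0)$. We call $\rho$ {\it regular} if $\ell''(t_\rho)\ell'''(t_\rho)\ne0$. For LR we have $\ell'''(t)=-\ell''(t)\tanh(t/2)$, so every $\rho$ is regular.

Fix a closed interval $I$ of regular ratios, possibly a single point. Choose $\delta_0>0$ so that the closed $2\delta_0$-neighborhood of $\{t_\rho:\rho\in I\}$ lies in $(0,\infty)$ and contains no zero of $\ell''\ell'''$. Put $\tau=-\sign\ell'''$ on this neighborhood. In this section, implied constants depend only on $\ell$ and $I$.

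A {\it layered circuit} has a single gate of value $1$ in layer $0$. Every other gate $g$ has a list of {\it terms} $(\sigma,g',g'')$, where $\sigma=\pm1$ and $g',g''$ belong to the preceding layer. Its value is $v_g=\sum\sigma v_{g'}v_{g''}$. Given $q$ programs with at most $n$ instructions each, let $z^*_i=1$ if the $i$th output is positive, and $z_i^*=-1$ otherwise.

\begin{lemma}\label{lem:norm}
In time $\poly(n,q)$ one can construct a layered circuit whose last layer contains gates $o_0,o_1,\dots,o_q$ with values $1,V_1,\dots,V_q$, such that $\sign V_i=z_i^*$ and $1\le|V_i|\le2|V_j|$ for all $i,j$.
\end{lemma}

Suppose this circuit has $D$ layers. We put $H=D+3$ more layers in front of it, so that layers $0,\dots,H$ consist of single gates, named $0,\dots,H$, each the square of the one before. No value changes, and the last layer is now $H+D-1$.

We name the features by their coefficients. There is one feature $s$, two features $\beta_g^+,\beta_g^-$ for each gate, one feature $\beta_\emptyset$, and a {\it test feature} $\beta_z$ for each $z\in\{1,-1\}^q$. Define
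\[
u_g=\beta_g^+-\beta_g^-,\qquad y=\sum_z\beta_z,\qquad y_i=\sum_zz_i\beta_z .
\]
We identify a row of $A$ with the linear form $\langle{\bf a}_r,\beta\rangle$. The {\it block} of three linear forms $(x_1,x_2,x_3)$ consists of the four rows
\[
s+\sigma_1x_1+\sigma_2x_2+\sigma_3x_3,\qquad \sigma_1,\sigma_2,\sigma_3\in\{1,-1\},\quad\sigma_1\sigma_2\sigma_3=\tau .
\]
The first rows of $A$ are:
\begin{itemize}
\item[(A1)] the block of $(u_{g'},u_{g''},\sigma u_g)$ for each term $(\sigma,g',g'')$ of each gate $g$;
\item[(A2)] the block of $(u_{o_0},u_{o_i},y_i)$ for $i=1,\dots,q$.
\end{itemize}
Let $n_g$ count the positions in these triples occupied by $\pm u_g$. Put $d=\max\{q,\max_gn_g\}$ and $R=C_0d$, where $C_0$ is a sufficiently large even constant. Implied constants do not depend on $C_0$ in the estimates below. The remaining rows are:
\begin{itemize}
\item[(A3)] $(R-4n_g)/2$ copies of the pair $s\pm u_g$ for each $g$, and $(R-4q)/2$ copies of the pair $s\pm y$;
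\item[(A4)] the two rows $2s+u_0$ and $s-u_0$;
\item[(A5)] $K$ copies of $\beta_g^++\beta_g^-$ for each $g$, and $K$ copies of $\beta_\emptyset+y$, where $K$ is the sum of the coefficients of $s$ in (A1)--(A4).
\end{itemize}
The blocks multiply, the rows (A3) give all variables the same large curvature, and the rows (A4) supply a nonzero input. The rows (A5) absorb the $\ell_1$ penalty.

All entries of $A$ lie in $\{0,\pm1,\pm2\}$. In (A1)--(A4), every column other than $s$ sums to $0$, so every column of $A$ sums to $K$. By Lemma \ref{lem:mirror}, at $\lambda=\rho\lambda_{max}$ we have
\begin{equation}\label{eq:Lambda}
\Lambda=-K\ell'(t),\qquad t:=t_\rho .
\end{equation}
Let $G(s;x_1,x_2,x_3)$ be the sum of $\ell$ over the four rows of a block. It is symmetric in $x_1,x_2,x_3$.

\begin{lemma}\label{lem:block}
If $|s-t|\le\delta_0$ and $\max_i|x_i|\le\omega\le\delta_0/3$, then
\[
\frac{\partial G}{\partial x_3}=4\ell''(s)(1+O(\omega))\,x_3-4|\ell'''(s)|(1+O(\omega))\,x_1x_2 .
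\]
\end{lemma}
\begin{proof}
At $x_3=0$, the derivative equals
\[
\tau\sum_{\sigma_1,\sigma_2}\sigma_1\sigma_2\,\ell'(s+\sigma_1x_1+\sigma_2x_2)=\tau\int_{-x_1}^{x_1}\!\int_{-x_2}^{x_2}\ell'''(s+\alpha+\alpha')\,d\alpha'\,d\alpha ,
\]
which gives the second term. Integrating $\partial^2G/\partial x_3^2=4\ell''(s)(1+O(\omega))$ gives the first.
\end{proof}

For the analysis, set $\beta_z=0$ for all $z\ne z^*$, so that $y_i=z_i^*y$. The blocks (A2) then describe one more gate, in layer $H+D$, with variable $y$ and value $\sum_i|V_i|$. From now on we count it among the gates and include $y$ in $u=(u_g)$. Let $\Phi(s,u)$ be $\Lambda s$ plus the sum of $\ell$ over the rows (A1)--(A4).

\begin{lemma}\label{lem:crit}
The function $\Phi$ has a critical point with $|s-t|\le\delta_0$ and $\|u\|_\infty\le R^{-1/2}$ at which the following hold, where $\varepsilon=u_H$ and $\kappa=4|\ell'''(s)|/(R\ell''(s))$.

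a). $0<|\varepsilon|\le R^{-2^{H-1}}$.

b). Every gate $g$ in layer $H+k$, $0\le k\le D$, satisfies $|u_g|\le|\varepsilon|^{2^k}$ and
\[
u_g/\varepsilon^{2^k}=\kappa^{2^k-1}v_g+O(|\varepsilon|).
\]
\end{lemma}
\begin{proof}
Put $\omega=R^{-1/2}$. We work in the box given by $|s-t|\le\delta_0$ and $|u_g|\le\omega^{2^h}$ for $g$ in layer $h$. A pair in (A3) contributes $2\ell''(s)(1+O(|u_g|))u_g$ to $\partial\Phi/\partial u_g$. Together with Lemma \ref{lem:block}, this gives for $g\ne0$
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial u_g}=R\ell''(s)(1+O(\omega_g))\,u_g-4|\ell'''(s)|\sum(1+O(\omega_g))\,\pi .
\end{equation}
The sum runs over the at most $d$ positions occupied by $\pm u_g$, and $\pi$ is the product of the other two variables of the block and the sign of its term. The number $\omega_g\le\omega$ is the largest absolute value of a variable in these blocks. For $g=0$ there is the additional summand $\ell'(2s+u_0)-\ell'(s-u_0)=O(1)$.

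{\it Existence.} For $g$ in layer $h$, each product satisfies $|\pi|\le\omega^{2^h}$. Since $R/d$ and $R\omega$ are large, $\partial\Phi/\partial u_g$ has the sign of $u_g$ on the faces $|u_g|=\omega^{2^h}$. By (\ref{eq:Lambda}), $\partial\Phi/\partial s$ is the sum of $\ell'(\text{row})-\ell'(t)$ over the rows, weighted by their coefficients of $s$. The row $2s+u_0$ contributes $O(1)$. There are at least $R/2$ other rows, and all equal $s+O(\omega)$. Hence $\partial\Phi/\partial s$ has the sign of $s-t$ on the faces $|s-t|=\delta_0$. A minimizer of $\Phi$ over the box is therefore interior, and so it is a critical point. The box gives the upper bound in a).

{\it Sizes.} Let $\mu\le1$ be the maximum of $|u_g|^{2^{-k}}$ over all $k\ge0$ and all $g$ in layer $H+k$. If $\mu>|\varepsilon|$, it is attained at some $k\ge1$. Then (\ref{eq:grad}) gives $R\mu^{2^k}=O(d\mu^{2^k})$, which is false for large $C_0$. Thus $|u_g|\le|\varepsilon|^{2^k}$.

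{\it Nonvanishing.} If $\varepsilon=0$, all variables from layer $H$ on vanish. If all variables from a layer $h\in\{1,\dots,H\}$ on vanish, then (\ref{eq:grad}) for gate $h$ reduces to $u_{h-1}^2=0$. By descent, $u=0$. The equation for gate $0$ then reads $\ell'(2s)=\ell'(s)$, which contradicts strict convexity.

{\it Values.} For $g$ in layer $H+k$ with $k\ge1$, we have $\omega_g\le|\varepsilon|$. The products from the blocks in which $g$ is an input are at most $|\varepsilon|^{3\cdot2^k}$. Also $\kappa d\le1/4$ for large $C_0$. So $\tilde u_g=u_g/\varepsilon^{2^k}$ satisfies
\[
\tilde u_g=\kappa\sum_{(\sigma,g',g'')}\sigma\,\tilde u_{g'}\tilde u_{g''}+O(|\varepsilon|),
\]
where the sum runs over the terms of $g$. The numbers $\tilde v_g=\kappa^{2^k-1}v_g$ satisfy this recursion without error, and both families lie in $[-1,1]$. Their largest difference $e_k$ in layer $H+k$ satisfies $e_0=0$ and
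\[
e_k\le2\kappa d\,e_{k-1}+O(|\varepsilon|)\le\tfrac12e_{k-1}+O(|\varepsilon|).
\]
Hence $e_k=O(|\varepsilon|)$ uniformly in $k$.
\end{proof}

\begin{theorem}\label{thm:encode}
The mirrored data set of $A$ is constructed in time $\poly(n,2^q)$. It has entries in $\{0,\pm1,\pm2\}$, $m\le\poly(n,q)$ samples and $2^q\le p\le2^q+m$ features. For every $\lambda$ with $\lambda/\lambda_{max}\in I$, the solution of (\ref{prob}) is unique, and the inactive features are exactly the test features $z\ne z^*$.
\end{theorem}
\begin{proof}
The size bounds follow from the construction, which does not use $z^*$. Take the critical point of Lemma \ref{lem:crit}. For large $C_0$ we have $R^{-2}\le\kappa\le1$. Since $H=D+3$,
\begin{equation}\label{eq:small}
|\varepsilon|\,\kappa^{-2^D}\le R^{-2^{D+2}+2^{D+1}}\le R^{-1}.
\end{equation}
Part b) now gives $y=\varepsilon^{2^D}\kappa^{2^D-1}\big(\sum_j|V_j|+O(R^{-1})\big)>0$.

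Let $G_i$ be the value of $\partial G/\partial x_3$ in the $i$th block of (A2). By Lemma \ref{lem:block}, part b) and (\ref{eq:small}),
\begin{align*}
z_i^*G_i/\varepsilon^{2^D}&=4\ell''(s)\kappa^{2^D-1}\sum_j|V_j|-4|\ell'''(s)|\kappa^{2^D-2}|V_i|+O(|\varepsilon|)\\
&=-4|\ell'''(s)|\kappa^{2^D-2}\Big(|V_i|-\frac4R\sum_j|V_j|+O(R^{-1})\Big).
\end{align*}
Lemma \ref{lem:norm} gives $\frac4R\sum_j|V_j|\le\frac{8q}R|V_i|\le\frac12|V_i|$ and $|V_i|\ge1$. Therefore
\begin{equation}\label{eq:Gi}
z_i^*G_i<0,\qquad |G_i|=O(\varepsilon^2).
\end{equation}

Now keep the coefficient $s$, and set
\[
\beta_g^\pm=\tfrac12(t\pm u_g)\ \text{ for the gates of the circuit},\qquad\beta_{z^*}=y,\qquad\beta_\emptyset=t-y,
\]
and $\beta_z=0$ for $z\ne z^*$. The coefficient $s$ and all displayed coefficients are positive. Every row in (A5) equals $t$, so these rows contribute $K\ell'(t)=-\Lambda$ to each partial derivative of $f$ other than the one in $s$. Since $\nabla\Phi=0$, the derivative of $f$ in every positive coefficient, including $s$, equals $-\Lambda$.

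The columns of two test features differ only in (A2). For $z\ne z^*$, (\ref{eq:Gi}) thus yields
\[
\frac{\partial f}{\partial\beta_z}=-\Lambda+\sum_i(z_i-z_i^*)G_i=-\Lambda+2\sum_{i:\,z_i\ne z_i^*}|G_i| .
\]
The last sum is positive and $O(q\varepsilon^2)$, whereas $\Lambda=\Omega(R)$. So this derivative lies in $(-\Lambda,\Lambda)$.

Finally, the active columns are independent: the rows (A3) determine $s$, all $u_g$ and $\beta_{z^*}$, and the rows (A5) determine the rest. Lemma \ref{lem:mirror} completes the proof.
\end{proof}

For LR we may take $I=[0.1,0.95]$, the range used in the experiments of \cite{Slores}. One data set then serves for all these parameters.

\section{The Zero-One Law for $\ell_1$ Regularized Logistic Regression}\label{sec:law}

By Theorem \ref{thm:encode}, safely discarding one feature excludes one of the $2^q$ possible answers to $q$ sign problems. It is known that this ability leads to small circuits \cite{ABG,Ogihara}. We need a randomized version, which we prove in the appendix by the hybrid argument \cite{Yao} and the minimax argument of \cite{GHR}.

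\begin{lemma}\label{lem:boost}
Let $\chi:\{0,1\}^n\to\{1,-1\}$ and $\alpha>0$. Suppose a randomized circuit $B$ of size $S$, with output in $\{0,1\}$, satisfies
\[
\mathbb E\,B(x_1,\dots,x_q;z)-\mathbb E\,B\big(x_1,\dots,x_q;\chi(x_1),\dots,\chi(x_q)\big)\ge\alpha
\]
for all $x_1,\dots,x_q$, where $z$ is uniform in $\{1,-1\}^q$. Then $\chi$ has a deterministic circuit of size $\poly(S,n,q,1/\alpha)$.
\end{lemma}

For $\delta,\rho\in(0,1)$, let $\mathcal I(\delta,\rho)$ be the class of instances with entries in $\{0,\pm1,\pm2\}$, $m\le p^\delta$ and $\lambda=\rho\lambda_{max}$. Each has at least $p-p^\delta$ inactive features.

\begin{theorem}\label{thm:hard}
Let $\rho$ be regular for the loss $\ell$, and let $\delta\in(0,1)$ and $C>0$. If a rule of polynomial size has advantage at least $p^{-C}$ on every instance in $\mathcal I(\delta,\rho)$, then $\Pos\in\Ppoly$.
\end{theorem}
\begin{proof}
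Let $\chi$ give the answer to $\Pos$ on inputs of length $n$, reading invalid inputs as a program for $0$. In Theorem \ref{thm:encode} with $I=\{\rho\}$, there is a constant $k$ such that $m\le n^k$ for large $n$ and all $q\le n$. Choose $q=\lceil(k/\delta)\log_2n\rceil$. Then the data set lies in $\mathcal I(\delta,\rho)$, and $p\le\poly(n)$.

Let $B(x_1,\dots,x_q;z)$ build this data set, run the rule, and output $1$ if the test feature $z$ is discarded. Call the probability of this event $P_z$. In (\ref{eq:adv}), the first term is the average of $P_z$ over $z\ne z^*$, and the second is at least $P_{z^*}$. Hence
\[
2^{-q}\sum_zP_z-P_{z^*}\ge(1-2^{-q})\,p^{-C}\ge1/\poly(n),
\]
and Lemma \ref{lem:boost} applies.
\end{proof}

For LR there is a converse. Its proof, in the appendix, combines a superlinear iteration with an algebraic separation bound, as in \cite{ABKM,ESY}. The subproblems are solved by the quadratic programming algorithm of Cui, Li and Miao \cite{CLM}, which none of the negative results uses.

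\begin{theorem}\label{thm:upper}
Fix a rational $\rho\in(0,1)$. With an oracle for $\Pos$, one can find in polynomial time all inactive features of an LR instance with $\lambda=\rho\lambda_{max}$ and integer entries written in unary.
\end{theorem}

We can now state the law.

\begin{theorem}[Zero-one law]\label{thm:law}
Consider LR, and fix $\delta\in(0,1)$, a rational $\rho\in(0,1)$ and $C\ge1$. The following are equivalent, where the rules have polynomial size and must succeed on every instance in $\mathcal I(\delta,\rho)$.
\begin{enumerate}
\item Some safe rule discards all inactive features.
\item Some safe rule discards at least one feature.
\item Some rule, possibly unsafe, has advantage at least $p^{-C}$.
\item $\Pos\in\Ppoly$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every instance in the class has an inactive feature, so 1 implies 2. A rule as in 2 has advantage at least $1/p$, which gives 3. Theorem \ref{thm:hard} shows that 3 implies 4. Under 4, we replace the oracle in Theorem \ref{thm:upper} by circuits and obtain 1.
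\end{proof}

The same construction identifies what is special about least squares.

\begin{corollary}\label{cor:loss}
Let $\ell$ be real analytic, convex and bounded below, with $\ell'(0)<0$.

a). If $\ell$ is quadratic, all inactive features can be found in polynomial time for rational data and rational $\lambda/\lambda_{max}$.

b). Otherwise, suppose $\Pos\notin\Ppoly$. For every $\delta\in(0,1)$ and every $\rho$ outside a discrete subset of $(0,1)$, no safe rule of polynomial size discards a feature on every instance in $\mathcal I(\delta,\rho)$.
\end{corollary}
\begin{proof}
In a), rescaling the variables and the objective turns (\ref{prob}) into LASSO with response ${\bf b}$ at the same ratio $\lambda/\lambda_{max}$. This is solved exactly in polynomial time \cite{KTK}. In b), $\ell''\ell'''$ is analytic and not identically zero. So $\ell$ is strictly convex and the irregular ratios form a discrete set. Theorem \ref{thm:hard} applies with $C=1$.
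\end{proof}

Part b) includes the probit and exponential losses.

\section{Conclusions}

We have shown that the gap between screening for LASSO and screening for LR is inherent. For LR, no safe closed form rule guarantees a positive rejection ratio. A rule of polynomial size guarantees one exactly when $\Pos$ has small circuits, and in that case the ratio can be made $1$.

The obstruction is exact safety in the presence of near ties. In Theorem \ref{thm:encode}, the coefficient of the active test feature and the slacks of the others are doubly exponentially small in the circuit depth, although the data are small integers. Positive guarantees for LR must therefore assume something about the data, such as a lower bound on the slacks, or allow features with tiny nonzero coefficients to be discarded.

\begin{thebibliography}{99}\small
\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. {\it SIAM J. Comput.}, 38, 2009.
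\bibitem{ABG} A. Amir, R. Beigel and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. {\it Inform. and Comput.}, 186, 2003.
\bibitem{Ax} J. Ax. On Schanuel's conjectures. {\it Ann. of Math.}, 93, 1971.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. {\it Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. {\it Real Algebraic Geometry}. Springer, 1998.
\bibitem{BJ} P. B\"urgisser and G. Jindal. On the hardness of PosSLP. In {\it SODA}, 2024.
\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos. Sensitivity theorems in integer linear programming. {\it Math. Program.}, 34, 1986.
\bibitem{CLM} B. Cui, H. Li and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
\bibitem{LARS} B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. {\it Ann. Statist.}, 32, 2004.
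\bibitem{SAFE} L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.
\bibitem{ESY} K. Etessami, A. Stewart and M. Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In {\it STOC}, 2012.
\bibitem{EY} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. {\it SIAM J. Comput.}, 39, 2010.
\bibitem{GHR} M. Goldmann, J. H\aa stad and A. Razborov. Majority gates vs.\ general weighted threshold gates. {\it Comput. Complexity}, 2, 1992.
\bibitem{Higham} N. J. Higham. {\it Functions of Matrices}. SIAM, 2008.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. {\it USSR Comput. Math. Math. Phys.}, 20, 1980.
\bibitem{MY} J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In {\it ICML}, 2012.
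\bibitem{Meiburg} A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
\bibitem{MS} T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. In {\it FOCS}, 2021.
\bibitem{GapSafe} E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. {\it J. Mach. Learn. Res.}, 18, 2017.
\bibitem{NFS} E. Ndiaye, O. Fercoq and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.
\bibitem{Ogihara} M. Ogihara. Polynomial-time membership comparable sets. {\it SIAM J. Comput.}, 24, 1995.
\bibitem{Risch} R. H. Risch. Algebraic properties of the elementary functions of analysis. {\it Amer. J. Math.}, 101, 1979.
\bibitem{Sharma} D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
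\bibitem{TV} S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. {\it Discrete Appl. Math.}, 156, 2008.
\bibitem{Strong} R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor and R. J. Tibshirani. Strong rules for discarding predictors in lasso-type problems. {\it J. R. Stat. Soc. B}, 74, 2012.
\bibitem{Slores} J. Wang, J. Zhou, J. Liu, P. Wonka and J. Ye. A safe screening rule for sparse logistic regression. arXiv:1307.4145, 2013.
\bibitem{Yao} A. C. Yao. Theory and applications of trapdoor functions. In {\it FOCS}, 1982.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:curve}}

We write $\td$ for transcendence degree, over $\R$ unless a base field is shown. We use two known results.
\begin{itemize}
\item (Ax \cite{Ax}.) If $y_1,\dots,y_n$ are real analytic on an interval and linearly independent over $\mathbb Q$ modulo constants, then $\td\R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1$.
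\item (Stratification \cite{BCR}.) Let $\psi$ be a semialgebraic function on an irreducible real algebraic set $V$. Outside a proper algebraic subset, $V$ is an analytic submanifold on which $\psi$ is analytic. The Zariski closure of the graph of $\psi$ has the same dimension as $V$.
\end{itemize}

\begin{proof}
Let $L=\R(t,e^{a_1t},\dots,e^{a_5t})$. By Ax's theorem, $\td L=6$. Hence $t$ and the five functions $\theta_r=1/(1+e^{a_rt})$ are algebraically independent. The coordinates of $\gamma$ are four independent linear forms in $\theta$, so they generate a subfield $L_0$ with $\td L_0=4$. We claim:
\begin{itemize}
\item[(i)] If $\alpha=\langle\nu,{\bf a}\rangle$ with $0\ne\nu\in\mathbb Z^5$, then neither $\alpha t$ nor $e^{\alpha t}$ is algebraic over $L_0$.
\end{itemize}
For $\alpha t$ this follows from $\alpha\ne0$ and $L_0\subseteq\R(\theta)$. Next, the derivation $\sum_rd_r\,\partial/\partial\theta_r$ of $\R(\theta)$ annihilates $L_0$, and hence every element algebraic over $L_0$. But $e^{\alpha t}=\prod_r((1-\theta_r)/\theta_r)^{\nu_r}$ has logarithmic derivative $-\sum_r\nu_rd_r/(\theta_r(1-\theta_r))\ne0$. This proves (i).

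We follow the computation of $h$, starting with the four coordinates. Along the way we shrink a connected open set $U$, and an interval $T$ with $\gamma(T)\subset U$, so that all functions computed so far are analytic on $U$. Write $\bar v=v\circ\gamma$. Let $E$ be the field generated over $\R$ by the computed functions, and $\bar E$ the field generated by their restrictions. We maintain the following invariant.
\begin{quote}
If $\td E=4+k$, there are $u_1,\dots,u_k$ such that each $u_j$ and $e^{u_j}$ has been computed, and $a_1t,\dots,a_5t,\bar u_1,\dots,\bar u_k$ are linearly independent over $\mathbb Q$ modulo constants.
\end{quote}
It holds initially with $k=0$. Under the invariant, Ax's theorem gives $\td(L\bar E)\ge6+k$, so
\[
k\le\td(L\bar E/L)\le\td(\bar E/L_0)\le\td E-4=k .
\]
Equality throughout has two consequences.
\begin{itemize}
\item[(ii)] Restriction is an isomorphism from $E$ to $\bar E$. Indeed, the quotient of a finitely generated domain by a nonzero prime ideal has smaller transcendence degree.
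\item[(iii)] Every $w\in L\cap\bar E$ is algebraic over $L_0$. Otherwise $\td(L\bar E/L)\le\td(\bar E/L_0(w))=k-1$.
\end{itemize}

Suppose the next step applies a semialgebraic function $\psi$ to the vector ${\bf v}$ of computed functions. The Zariski closure $V$ of ${\bf v}(U)$ is irreducible of dimension $4+k$. By (ii), no proper algebraic subset of $V$ contains ${\bf v}(\gamma(T))$. We can thus shrink $U$ and $T$ so that $\psi\circ{\bf v}$ is analytic. The transcendence degree does not change, so the invariant persists.

Suppose the next step is an exponential or a logarithm. It completes a pair $(u,e^u)$ of analytic functions, one of which lies in $E$. If the other is algebraic over $E$, the invariant persists. Otherwise we take $u_{k+1}=u$. If linear independence failed, there would be integers $n_0\ge1,n_1,\dots,n_k$, a constant $c_0$ and $\nu\in\mathbb Z^5$ such that
\[
w=n_0u-\sum_jn_ju_j-c_0\qquad\text{satisfies}\qquad\bar w=\langle\nu,{\bf a}\rangle\,t .
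\]
One of $w$ and $e^w$ lies in $E$, and its restriction lies in $L\cap\bar E$. By (iii) and (i), $\nu=0$. By (ii), $w=0$. Then both $u$ and $(e^u)^{n_0}$ lie in $E$, so the new function is algebraic over $E$, a contradiction.

After the last step, $h$ is analytic on the connected set $U$. Since it takes finitely many values, it is constant there.
\end{proof}

\section{Proof of Lemma \ref{lem:norm}}

We use the scaled Newton iteration for the sign function \cite{Higham}. Sign iterations are also applied to $\Pos$ in \cite{Meiburg}.

\begin{proof}
Put $M_k=2^{2^k}$. The output $W_i$ of the $i$th program satisfies $|W_i|\le M_n$. So $x_i=2W_i-1$ has sign $z_i^*$, and $1\le|x_i|\le M_{n+1}$. If $1\le|x|\le M_k=M_{k-1}^2$, then
\[
x'=\frac{x+M_k/x}{2M_{k-1}}
\]
has the sign of $x$, and $1\le|x'|\le(1+M_k)/(2M_{k-1})\le M_{k-1}$. After $n+1$ steps, each $x_i$ has become a fraction $P_i/Q_i$ of sign $z_i^*$ and absolute value in $[1,2]$. Keeping numerators and denominators separately takes $O(n)$ instructions for each $i$. The integers
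\[
V_i=P_iQ_i\prod_{j\ne i}Q_j^2=\frac{P_i}{Q_i}\prod_jQ_j^2
\]
have the required signs and ratios.

To obtain a layered circuit, use one layer per instruction. Copy each earlier value $v$, including $1$, as $v\cdot1$, and write a sum or difference as $v\cdot1\pm v'\cdot1$.
\end{proof}

\section{Proof of Lemma \ref{lem:boost}}

\begin{proof}
Let $\mu$ be any distribution on $\{0,1\}^n$, and draw $x_1,\dots,x_q$ independently from it. Let $h_i$ be the mean of $B$ when the first $i$ labels equal $\chi(x_1),\dots,\chi(x_i)$ and the others are uniform. Since $h_0-h_q\ge\alpha$, some $i$ satisfies $h_{i-1}-h_i\ge\alpha/q$.

In this experiment, let $\varphi$ be the output of $B$ with $z_i=-1$ minus its output with $z_i=1$. Then
\[
\mathbb E[\chi(x_i)\varphi]=2(h_{i-1}-h_i)\ge2\alpha/q .
\]
Fix the other inputs, their labels and the random bits so that the inequality is preserved. We obtain a deterministic circuit $\varphi:\{0,1\}^n\to\{-1,0,1\}$ of size $O(S)$ with $\mathbb E_\mu[\chi\varphi]\ge2\alpha/q$.

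There are finitely many such circuits. By the minimax theorem, some distribution on them satisfies $\mathbb E[\chi(x)\varphi(x)]\ge2\alpha/q$ for every $x$. Draw $O(nq^2/\alpha^2)$ circuits from it. By Hoeffding's inequality and a union bound over $x$, with positive probability their sum has sign $\chi(x)$ for every $x$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We use the following results.
\begin{itemize}
\item[(F1)] A polynomial-time algorithm that also performs exact rational arithmetic and comparisons at unit cost can be simulated in polynomial time with a $\Pos$ oracle \cite{ABKM}.
\item[(F2)] A separable convex quadratic function can be minimized exactly over $\{x\ge0:Mx=h\}$, with $M$ an integer matrix, by a number of arithmetic operations and comparisons polynomial in the encoding length of $M$ alone \cite{CLM}.
\item[(F3)] Let $M$ be an integer matrix with $k$ columns and subdeterminants at most $\Delta$ in absolute value. If $\{x:Mx\le h\}$ is nonempty and $Mx'\le h+\epsilon{\bf 1}$, then $x'$ is within $k\Delta\epsilon$ of that set in the maximum norm \cite{CGST}.
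\item[(F4)] Suppose a real number is uniquely defined by an existential formula with at most $N$ variables and $N$ integer polynomials, whose degrees and coefficient bit lengths are at most $N$. Then it is $0$ or has absolute value at least $2^{-2^{\poly(N)}}$. This follows from the coefficient bounds for quantifier elimination \cite[Chapter 14]{BPR}.
\end{itemize}

\begin{proof}
Let $N$ be the input length and $w=(\beta,c)$. In this proof, $A$ has rows $(\bar{\bf x}_i,b_i)$, $\Lambda=m\lambda$, and
\[
F(w)=\sum_i\ell((Aw)_i)+\Lambda\|\beta\|_1 .
\]
Let $w^*$ be the minimizer. At $\beta=0$ the fitted probabilities are class frequencies, so $m\lambda_{max}$ is a positive multiple of $1/m$. Thus $\Lambda$ is rational and $\Lambda\ge\rho/m$.

{\it Step 1: quadratic growth.} Let $\mathcal L=\{w:F(w)\le m+1\}$. On $\mathcal L$ we have $\|\beta\|_1\le(m+1)/\Lambda$ and $(Aw)_i\ge-(m+1)$. Both labels occur, so $|c|\le\poly(N)$ as well. Hence $\ell''((Aw)_i)\ge2^{-\poly(N)}$ on $\mathcal L$.

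For $w\in\mathcal L$, put $e=F(w)-F(w^*)$. Strong convexity in $Aw$ gives $\|A(w-w^*)\|_1\le2^{\poly(N)}\sqrt e$. Since $\ell$ is $1$-Lipschitz, we also have
\[
\Lambda(\|\beta\|_1-\|\beta^*\|_1)\le e+\|A(w-w^*)\|_1 .
\]
By uniqueness, $w^*$ is the only point satisfying $Aw=Aw^*$ and $\langle\sigma,\beta\rangle\le\|\beta^*\|_1$ for all $\sigma\in\{1,-1\}^p$. This system has subdeterminants at most $2^{\poly(N)}$. By (F3), there is an explicit $\Gamma=2^{\poly(N)}$ such that
\begin{equation}\label{eq:growth}
\|w-w^*\|_\infty^2\le\Gamma\,(F(w)-F(w^*))\qquad\text{for all }w\in\mathcal L .
\end{equation}

{\it Step 2: a rational iteration.} We store a positive rational vector $\zeta$, which represents $w=\log\zeta$ coordinatewise, and a bound $r=2^{-k}\ge\|w-w^*\|_\infty$. By (\ref{eq:growth}), the ellipsoid method provides such a vector with $r\le(3\Gamma)^{-6}$ in polynomial time. The numbers
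\[
\theta_i=-\ell'((Aw)_i)=\Big(1+\prod_j\zeta_j^{A_{ij}}\Big)^{-1}
\]
can be computed exactly. For $j\le p$, put $\tilde\beta_j=(\zeta_j-1)-\frac12(\zeta_j-1)^2$ if $|\zeta_j-1|\le4r$, and $\tilde\beta_j=2r\sign(\zeta_j-1)$ otherwise. In the first case $\tilde\beta_j=\beta_j+O(r^3)$. In the second, $\beta_j$ and $\tilde\beta_j$ have the same sign and absolute value larger than $r$. Define
\[
Q(h)=-\langle\theta,Ah\rangle+\frac12\sum_i\theta_i(1-\theta_i)(Ah)_i^2+\Lambda\sum_{j\le p}\big(|\tilde\beta_j+h_j|-|\tilde\beta_j|\big).
\]
Since $|\ell'''|\le1$, we may take $\Gamma$ large enough that $|F(w+h)-F(w)-Q(h)|\le\Gamma r^3$ whenever $\|h\|_\infty\le r$.

We minimize $Q$ over this box. Introduce shifted variables for $h$ and $Ah$, slack variables, and the positive and negative parts of $\tilde\beta_j+h_j$. The problem then has the form in (F2), with a constraint matrix built from $A$ and $0,\pm1$. So its minimizer $h$ costs $\poly(N)$ operations.

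The box contains $w^*-w$, so $F(w+h)-F(w^*)\le2\Gamma r^3\le1$. By (\ref{eq:growth}), $\|w+h-w^*\|_\infty\le2\Gamma r^{3/2}$. Replace $\zeta_j$ by $\zeta_j(1+h_j+h_j^2/2)$, whose logarithm is within $r^3$ of $w_j+h_j$. The new error is at most $3\Gamma r^{3/2}\le r^{4/3}$. We replace $k$ by $\lfloor4k/3\rfloor$ and compute the new $r$ by repeated squaring. For any fixed polynomial $P$, we reach $r\le2^{-2^{P(N)}}$ after $\poly(N)$ operations.

{\it Step 3: reading off the support.} The optimality conditions state that $\zeta^*=\exp w^*$ and the corresponding $\theta$ satisfy
\[
\langle{\bf b},\theta\rangle=0,\qquad|(A^T\theta)_j|\le\Lambda,\qquad(\zeta_j^*-1)(A^T\theta)_j=\Lambda|\zeta_j^*-1|\quad(j\le p).
\]
Together with $\zeta^*>0$ and the formula for $\theta_i$, they determine $\zeta^*$ uniquely. After clearing denominators, they are polynomial conditions of degree $\poly(N)$, because the entries are written in unary. By (F4), each $\zeta_j^*-1$ is $0$ or has absolute value at least $2^{-2^{\poly(N)}}$. Step 2 therefore decides for every $j$ whether $\zeta_j^*=1$, that is, whether feature $j$ is inactive. By (F1), the whole procedure runs in polynomial time with a $\Pos$ oracle.
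\end{proof}

\end{document}
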